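\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=1pt,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cN}{\overline{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\RatB}{\mathcal{R}^{\beta}}
\newcommand{\QB}{Q^{\beta}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\sq}[1]{\langle #1\rangle}

\title{\textbf{Who Observes How Many:\\ The Query Complexity of Approximate Network Rationalizability}}
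\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In an $n$-player game, finding an approximate Nash equilibrium takes exponentially many payoff queries, whereas finding an approximately rationalizable profile takes polynomially many. Network rationalizability connects the two concepts through a network that records who observes whose mixed strategy. For undirected networks and a fixed number of actions, we determine which feature of the network sets the cost. Payoffs are arbitrary numbers in $[0,1]$, players best-respond up to $\eps$, and algorithms may randomize.

Under \emph{belief} conjectures the feature is the maximum degree $d$. A predicted profile can be found with $n^{O(1)}(d/\eps)^{O(d)}$ queries, and every network of maximum degree $d$, even a star, requires $2^{\Omega(d)}$ queries with three actions and $\eps\le 1/(2d)$. Under \emph{point} conjectures it is the size $s$ of the largest component: $n^{O(1)}(s/\eps)^{O(s)}$ queries suffice, and $2^{\Omega(s)}$ are necessary with $2^{10}$ actions and $\eps\le1/(100s^2)$. Both upper bounds extend to directed networks. We also classify running time under beliefs, for a fixed number $m\ge64$ of actions and every class of undirected networks closed under topological minors. The problem is solvable in randomized time polynomial in the input and $1/\eps$ if degree and treewidth are bounded, and is $\PPAD$-hard otherwise.
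\end{abstract}

\medskip
\noindent\textbf{Keywords:} rationalizability, peer-confirming equilibrium, observation networks, query complexity, $\PPAD$, treewidth.

\noindent\textbf{JEL Classification:} C63, C72, D83, D85.

\section{Introduction}

Nash equilibrium and rationalizability differ sharply in how much of a large game one must examine to apply them. An approximate Nash equilibrium of an $n$-player binary-action game requires $2^{\Omega(n)}$ payoff queries \cite{babichenko,rubinstein}. An approximately rationalizable profile requires only polynomially many \cite{goldbergroth,wang}. The concepts also differ in what players know: all opponents' strategies in one case, and none in the other. This paper asks how much of that knowledge can be assumed before prediction becomes infeasible.

FayazBakhsh and Fazli \cite{ff} provide a setting for the question. A network $G$ specifies whose mixed strategies each player observes. A profile is predicted if each player can justify her strategy by a conjecture that matches her observations and is made of predicted profiles. A conjecture is either a single profile (a \emph{point} conjecture) or a distribution over profiles (a \emph{belief} conjecture). The complete network gives Nash equilibrium, and the empty network gives point- or correlated rationalizability. They prove that exact search is $\PPAD$-hard as soon as $G$ has one link. Their proof places a large bimatrix game on that link, so it does not distinguish a path from a complete network.

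We fix the number of actions and let the network grow. Let $\QB$ and $Q$ be the numbers of randomized payoff queries needed to find an $\eps$-approximate prediction under belief and point conjectures. For every undirected network, with maximum degree $d$ and largest component of size $s$, we prove
\begin{align}
  2^{\Omega(d)}\;&\le\;\QB\;\le\;n^{O(1)}\,2^{O(d\log d)} && \text{with $3$ actions and $\eps=1/(2d)$},\label{eq:mainB}\\
  2^{\Omega(s)}\;&\le\;Q\;\le\;n^{O(1)}\,2^{O(s\log s)} && \text{with $2^{10}$ actions and $\eps=1/(100s^2)$}.\label{eq:mainP}
\end{align}
The network constrains only information: each payoff may depend on the actions of all $n$ players. In more detail, the results are as follows.

\begin{enumerate}[label=(\arabic*)]
  \item \textbf{Bounded observation is tractable.} On any directed network in which each player observes at most $d$ others, a prediction under beliefs can be found with $n^{O(1)}(dm/\eps)^{O(dm)}$ queries, where $m$ bounds the number of actions. The algorithm also lists all the conjectures that support the prediction (Theorem~\ref{thm:upperB}).
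  \item \textbf{One hub suffices for exponential cost.} If one player has mutual links with $d$ others, the lower bound in~\eqref{eq:mainB} holds (Theorem~\ref{thm:star}). Thus a star, with $n-1$ links, already needs $2^{\Omega(n)}$ queries at accuracy of order $1/n$.
  \item \textbf{Point conjectures pay for the whole component.} Under point conjectures, component size replaces degree (Theorems~\ref{thm:upperP} and~\ref{thm:lowerP}). On an undirected path, with the parameters of~\eqref{eq:mainP}, the two variants are exponentially separated.
  \item \textbf{Degree and treewidth determine running time.} Under beliefs, with $m$ fixed, the algorithm runs in randomized polynomial time if out-degrees and the treewidth of the strongly connected components are bounded (Theorem~\ref{thm:time}). For $m\ge64$, every other class of undirected networks closed under topological minors is $\PPAD$-hard (Theorem~\ref{thm:dichotomy}).
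\end{enumerate}
Table~\ref{tab:summary} illustrates the results on familiar networks.

\begin{table}[t]
\centering
\caption{Undirected networks on $n$ players, with $2^{10}$ actions and $\eps=1/(100n^2)$. Algorithms are randomized.}
\label{tab:summary}
\vspace{2pt}
\small
\begin{tabularx}{\textwidth}{Xlll}
\toprule
\textbf{Network} & \textbf{Queries, beliefs} & \textbf{Time, beliefs} & \textbf{Queries, points}\\
\midrule
Components of bounded size & polynomial & polynomial & polynomial\\
Path, cycle, binary tree & polynomial & polynomial & $2^{\Theta(n)}$\\
Square grid & polynomial & $\PPAD$-hard & $2^{\Theta(n)}$\\
Star & $2^{\Theta(n)}$ & $\PPAD$-hard & $2^{\Theta(n)}$\\
Complete (Nash; previously known) & $2^{\Theta(n)}$ & $\PPAD$-hard & $2^{\Theta(n)}$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Related literature.}
\emph{Observation networks.} We use the model of \cite{ff}. On undirected networks its belief variant is essentially the peer-confirming equilibrium of Lipnowski and Sadler \cite{ls}, applied to the mixed extension of the game. Both descend from rationalizable conjectural equilibrium \cite{rw}. We know of no earlier study of the query complexity of these concepts between the two extreme networks.

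\emph{Query complexity.} Babichenko's lower bound \cite{babichenko} covers the complete network, even for constant $\eps$ and two actions. Restricting it to a clique gives a bound exponential in the clique number, which says nothing about trees. Correlated equilibrium is treated in \cite{hartnisan,goldbergroth}. Wang, Kong, Bai and Jin \cite{wang} find rationalizable profiles by iterated best response, and Theorem~\ref{thm:upperP} is a direct adaptation of their idea. Graphical games \cite{kls} of bounded degree need only polynomially many queries \cite{fggs}, because their payoffs have short descriptions. Our games need not.

\emph{Techniques.} Theorem~\ref{thm:upperB} builds on the duality argument of Hart and Schmeidler \cite{hs}, the ``ellipsoid against hope'' algorithm \cite{pr}, and its derandomization \cite{jlb}. The use of random rounding to obtain a continuous fixed-point problem comes from calibration \cite{kf,fh}. Here the resulting problem is local in the observation network and independent of payoffs. Our lower bounds use paths in a hypercube, as in \cite{hartnisan,babichenko}, and two-colored wires in a Sperner coloring, as in \cite{chendeng}. The new device is a memory formed by pairs of players who do not observe each other. It lets a three-action player range over exponentially many colorings of a small grid. The treewidth results use dynamic programming in the manner of \cite{kls} and the Pure-Circuit problem \cite{purecircuit}.

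\section{Model}\label{sec:model}

\subsection{Approximately self-sustaining sets}

A game $\Gamma$ has players $N=\{1,\dots,n\}$, action sets $A_i$ of size at most $m$, where $m\ge2$, and payoffs $u_i:\prod_jA_j\to[0,1]$. Payoffs extend multilinearly to $\Sigma=\prod_i\Delta(A_i)$. In a directed network $G=(N,E)$, player $i$ observes $N_i=\{j:(i,j)\in E\}$, and we put $\cN_i=N_i\cup\{i\}$. A \emph{mutual link} is a pair of opposite edges, and $G$ is \emph{undirected} if all its links are mutual. The \emph{view} of $i$ at $\sigma$ is $\sigma_{\cN_i}$, and her \emph{fiber} in a set $\cS\subseteq\Sigma$ is
\[
  W_i(\sigma,\cS)=\{\sigma'\in\cS:\ \sigma'_{\cN_i}=\sigma_{\cN_i}\}.
\]
A mixed strategy is an \emph{$\eps$-best response} to a profile, or to a distribution over profiles, if every action in its support earns within $\eps$ of the maximal expected payoff.

\begin{definition}[Approximate network rationalizability]
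A set $\cS\subseteq\Sigma$ is \emph{$\eps$-self-sustaining under beliefs} if, for all $\sigma\in\cS$ and $i\in N$, the strategy $\sigma_i$ is an $\eps$-best response to a finitely supported distribution on $W_i(\sigma,\cS)$. It is \emph{$\eps$-self-sustaining under point conjectures} if each distribution can be taken to be a single profile, called a \emph{witness}. The unions of all such sets are $\RatB_\eps(\Gamma,G)$ and $\Rat_\eps(\Gamma,G)$, respectively.
\end{definition}

The case $\eps=0$ is the definition of \cite{ff}. Each union is itself $\eps$-self-sustaining and contains all Nash equilibria, and $\Rat_\eps\subseteq\RatB_\eps$. Deleting links enlarges fibers and hence enlarges both sets. The approximate sets converge to the exact ones.

\begin{proposition}[Vanishing error]
Fix $\Gamma$ and $G$. If $\eps_t\to0$, $\sigma^t\in\RatB_{\eps_t}$ and $\sigma^t\to\sigma$, then $\sigma\in\RatB_0$. The same holds for point conjectures.
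\end{proposition}

\begin{proof}
Let $\mathcal L$ be the set of all such limits, and fix a player $i$. By Carath\'eodory's theorem, her belief at $\sigma^t$ needs at most $m+1$ atoms. Pass to a subsequence along which the atoms and their weights converge. The limit atoms lie in $W_i(\sigma,\mathcal L)$. Every action in $\supp(\sigma_i)$ eventually lies in $\supp(\sigma^t_i)$, so it is optimal against the limit belief. Thus $\mathcal L$ is $0$-self-sustaining. For point conjectures, use one atom.
\end{proof}

\subsection{Queries and running time}

A \emph{query} names a pure profile and receives its payoff vector. Let $\QB(G,m,\eps)$ be the least worst-case number of queries of a randomized algorithm that, for every game with at most $m$ actions per player, outputs an element of $\RatB_\eps(\Gamma,G)$ with probability at least $2/3$. The algorithm knows $G$ and the action sets. Define $Q(G,m,\eps)$ in the same way for $\Rat_\eps$. Adding links cannot decrease either quantity. For running time we consider the problem $\textsc{Predict}_m$: given $G$, a Boolean circuit computing the payoffs of pure profiles, and an integer $1/\eps\ge2$ in unary, find an element of $\RatB_\eps(\Gamma,G)$.

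In our constructions, a player's action is often a vector of at most $q$ \emph{bits}. Each bit earns an amount in $[0,1]$ that depends only on that bit and on the actions of other players. The player's payoff is the sum of these amounts divided by $q$. In an $\eps$-best response, each value that a bit takes with positive probability is then optimal for that bit up to the \emph{tolerance} $\eps'=q\eps$. We write $\bar x$ for the probability that a bit $x$ equals $1$. Players not mentioned in a construction have a single action.

\section{Bounded Observation}\label{sec:upper}

\begin{theorem}[Upper bound under beliefs]\label{thm:upperB}
Let $G$ be a directed network with $|N_i|\le d$ for all $i$, where $d\ge1$, and let $0<\eps\le\frac12$. Then
\[
  \QB(G,m,\eps)\le n^{O(1)}(dm/\eps)^{O(dm)}.
\]
The algorithm lists a non-empty $\eps$-self-sustaining set whose size obeys the same bound, together with justifying beliefs.
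\end{theorem}

\begin{proof}
We look for a distribution over mixed profiles under which each player $\eps$-best-responds conditionally on her view. After discretization this is a linear program with few constraints and exponentially many variables, and we apply the ellipsoid method to its dual.

Let $\eta=\eps/6$ and $M=\lceil dm/\eta\rceil$. Let $D_j\subseteq\Delta(A_j)$ be the grid of strategies whose probabilities are multiples of $1/M$. Index the constraints by
\[
  J=\Big\{(i,\kappa,a,b):\ i\in N,\ \kappa\in\textstyle\prod_{j\in\cN_i}D_j,\ a\in\supp(\kappa_i),\ b\in A_i\Big\},
\]
so that $\nu=|J|\le nm^2(M+1)^{m(d+1)}$. Write $r_{iab}(\sigma)=u_i(b,\sigma_{-i})-u_i(a,\sigma_{-i})$. Replacing $\sigma_j$ by $\sigma_j'$ changes this regret by at most $\|\sigma_j-\sigma'_j\|_1$.

Fix weights $y\in\mathbb R_{>0}^J$, and put $y_{i\kappa ab}=0$ when $a\notin\supp(\kappa_i)$. Call a lottery $\lambda_j$ on $D_j$ \emph{narrow} if any two points of its support differ by at most $1/M$ in each coordinate. Its support then has at most $2^m$ points. For $\lambda=(\lambda_j)_j$ and a view $\kappa$ of player $i$, let $\lambda(\kappa)=\prod_{j\in\cN_i}\lambda_j(\kappa_j)$. Define a flow on $A_i$, its total mass, and its net inflow by
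\[
  f_i(a,b)=\sum_\kappa\lambda(\kappa)\,y_{i\kappa ab},\qquad
  Y_i=\sum_{a,b}f_i(a,b),\qquad
  F_i(a)=\sum_b\big(f_i(b,a)-f_i(a,b)\big).
\]
Call $\lambda$ \emph{balanced} if all its lotteries are narrow and
\begin{equation}\label{eq:balance}
  \|F_i\|_1\le\eta Y_i\qquad\text{for every }i.
\end{equation}
Condition~\eqref{eq:balance} does not involve payoffs, so finding a balanced $\lambda$ takes no queries.

\emph{Step 1: balanced lotteries exist.} We show more. For any $U\subseteq N$ and any fixed lotteries outside $U$, there are narrow lotteries on $U$ with $F_i=0$ for all $i\in U$.

For $j\in U$ and $x_j\in\Delta(A_j)$, let $\lambda_j(\omega)$ be proportional to $\max\{0,\,1-M\|\omega-x_j\|_\infty\}$. Some grid point is at distance less than $1/M$ from $x_j$, so this lottery is well defined and continuous in $x_j$. It is narrow, and each point $\omega$ of its support has $\supp(\omega)\subseteq\supp(x_j)$. Apply Brouwer's theorem to the map that sends each $x_i$, $i\in U$, to the Euclidean projection of $x_i+F_i$ onto $\Delta(A_i)$. At a fixed point, every $a\in\supp(x_i)$ maximizes $F_i$. The entries of $F_i$ sum to zero, so $F_i(a)\ge0$ for these actions. An action outside $\supp(x_i)$ has no outflow, so it also has $F_i(a)\ge0$. Hence $F_i=0$.

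\emph{Step 2: from lotteries to one profile.} Let $\bar\lambda_j\in\Delta(A_j)$ be the mean of $\lambda_j$. Draw the coordinates of a grid profile $\sigma$ independently from $\lambda$, and set
\begin{align*}
  \Phi_\theta(\lambda)&=\mathbb E\sum_{i,a,b}y_{i,\sigma_{\cN_i},a,b}\,\big(r_{iab}(\sigma)-\theta\big)\\
  &=\sum_{(i,\kappa,a,b)\in J}\lambda(\kappa)\,y_{i\kappa ab}\,\big(r_{iab}(\kappa,\bar\lambda_{N\setminus\cN_i})-\theta\big).
\end{align*}
The second equality holds by multilinearity. Let $\lambda$ be balanced. If $\lambda(\kappa)>0$, then the last regret differs from $r_{iab}(\bar\lambda)$ by at most $dm/M\le\eta$. Moreover,
\[
  \sum_{a,b}f_i(a,b)\,r_{iab}(\bar\lambda)=\sum_aF_i(a)\,u_i(a,\bar\lambda_{-i})\le\eta Y_i .
\]
Therefore $\Phi_{2\eta}(\lambda)\le0$.

We now replace the lotteries by point masses, one player at a time. Let $\zeta=\eta/(2n)$, and let $\hat\Phi$ be the sum over $J$ above with each regret replaced by an estimate accurate to $\zeta$. Then
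\[
  \Phi_{\theta+2\zeta}\le\hat\Phi_{\theta+\zeta}\le\Phi_\theta .
\]
If $\Phi_\theta(\lambda)\le0$, then by linearity some point of $\supp(\lambda_j)$ can replace $\lambda_j$ and keep $\Phi_\theta\le0$. Trying all points of the support, we find one with $\hat\Phi_{\theta+\zeta}\le0$, and hence with $\Phi_{\theta+2\zeta}\le0$. After $n$ replacements we have a grid profile $\sigma$ at which $\Phi_{3\eta}\le0$.

Estimate each $r_{iab}(\sigma)$ by a number $\hat r$ accurate to $\eta$, and put $g_{iab}=\lfloor\hat r/\eta\rfloor-4$. Then
\begin{equation}\label{eq:column}
  r_{iab}(\sigma)-\eps\le\eta\,g_{iab}\le r_{iab}(\sigma)-3\eta .
\end{equation}
Let $g\in\mathbb Z^J$ have entry $g_{iab}$ at each index $(i,\sigma_{\cN_i},a,b)\in J$ and zero elsewhere. Then $y\cdot g\le0$ and $\|g\|_\infty\le H:=\lceil1/\eta\rceil+6$. Also $g\ne0$, because $g_{iaa}<0$.

\emph{Step 3: few profiles suffice.} Run the central-cut ellipsoid method \cite{gls} in $\mathbb R^J$, starting from the ball of radius $2\nu(\nu H)^\nu$ about the origin. If the current center $y$ has a non-positive coordinate, cut along that coordinate. Otherwise compute $\sigma$ and $g$ by Steps 1 and 2, and keep the half-space $\{y':y'\cdot g\ge y\cdot g\}$. Let $(\sigma^t,g^t)$ be the pairs produced, and let
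\[
  \mathcal Y=\{y\in\mathbb R^J_{>0}:\ y\cdot g^t>0\text{ for all }t\}.
\]
No cut removes a point of $\mathcal Y$.

Suppose $\mathcal Y\neq\emptyset$. Then the polyhedron $\{y\ge\mathbf 1:\ y\cdot g^t\ge1\ \forall t\}$ has a vertex, whose entries are at most $(\nu H)^\nu$ by Cramer's rule. The ball of radius $1/(2\nu H)$ about this vertex lies in $\mathcal Y$ and in the initial ball. Each step shrinks the volume of the ellipsoid by a factor $e^{-\Omega(1/\nu)}$. After $T=O(\nu^3\log(\nu H))$ steps the ellipsoid is too small to contain that ball. Hence $\mathcal Y=\emptyset$ after $T$ steps.

By continuity, no $y\ge0$ satisfies $y\cdot g^t>0$ for all $t$. The minimax theorem gives a probability vector $\mu$ with $\sum_t\mu_tg^t\le0$. By~\eqref{eq:column},
\[
  \sum_{t:\ \sigma^t_{\cN_i}=\kappa}\mu_t\,\big(r_{iab}(\sigma^t)-\eps\big)\le0\qquad\text{for all }(i,\kappa,a,b)\in J.
\]
Thus $\{\sigma^t:\mu_t>0\}$ is $\eps$-self-sustaining, each player's belief being $\mu$ conditioned on her view.

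The algorithm makes $O(Tn2^m\nu)$ estimates of regrets at mixed profiles, each to accuracy $\zeta$ or $\eta$. By Hoeffding's inequality and a union bound, $O(\zeta^{-2}\log(Tn2^m\nu))$ sampled pure profiles per estimate make all of them accurate with probability at least $2/3$. This gives the stated bound.
\end{proof}

\section{A Single Hub}\label{sec:star}

We now show that exponential dependence on the degree cannot be avoided on any undirected network. The mixed strategy of one player will be a point of a small grid, and her neighbors will store a string $w$ that selects a coloring of the grid. A prediction will locate a square with three colors. Most of the construction is used again in Section~\ref{sec:point}.

\subsection{Lines and colorings}

An instance of \textsc{End-of-Line} consists of maps $S,P:\{0,1\}^\ell\to\{0,1\}^\ell$. There is an arc $u\to v$ if $u\ne v$, $S(u)=v$ and $P(v)=u$. The zero string has an outgoing arc and no incoming arc. An \emph{end} is a non-zero vertex with exactly one incident arc. Finding an end is $\PPAD$-complete when $S$ and $P$ are circuits \cite{papadimitriou}. We also need the following standard bound.

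\begin{lemma}\label{lem:line}
On instances with a unique end, determining its first bit with probability at least $2/3$ requires $\Omega(2^\ell)$ evaluations of $S$ and $P$.
\end{lemma}

\begin{proof}
Take a uniformly random Hamiltonian path starting at zero, and let a query at $u$ reveal both its neighbors. Consider a deterministic algorithm making $q\le2^\ell/100$ queries. Until it queries the last vertex, the known arcs divide the vertices into at least $2^\ell-2q$ paths, and those not containing zero occur in uniformly random order. The last vertex is therefore uniform among at least $2^\ell-2q-1$ candidates. The success probability is at most $(q+2^{\ell-1})/(2^\ell-2q-1)$, which is below $2/3$ for large $\ell$. Averaging over the random choices of an algorithm gives the claim.
\end{proof}

Put $k=2\ell+2$. Replace each arc $u\to v$ by the following path in $\{0,1\}^k$:
\[
  (u,u,00)\to(u,u,01)\leadsto(u,v,01)\to(u,v,11)\leadsto(v,v,11)\to(v,v,10)\to(v,v,00).
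\]
Here $\leadsto$ flips the differing bits from left to right. An internal vertex with flag $01$ determines $u$, and one with flag $11$ or $10$ determines $v$, so the paths are internally disjoint. In the new graph every arc flips one bit, and consecutive arcs flip different bits. Its ends are the strings $(v,v,00)$ with $v$ an original end. The arcs at a vertex can be found with $O(1)$ evaluations of $S$ and $P$. From now on we work with this graph.

Let $K=100(k+1)$ and $Z=\{0,\dots,K\}^2$, with distances in the maximum norm. A \emph{square} is a set $\sq{x,y}=\{x,x+1\}\times\{y,y+1\}\subseteq Z$. For a square $B$, let $B^+$ be the set of points of $Z$ within distance $2$ of $B$. The \emph{frame} is the set where $\min(z_1,z_2)=0$, and the \emph{band} is the set where $\min(z_1,z_2)\le10$. For $j=1,\dots,k$ put
\[
  Z_j=\{z:\ |z_1-100j|\le40,\ z_2\ge30\},\qquad I_j=\{z:\ \|z-(100j,40)\|_\infty\le5\}.
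\]
The \emph{instruction} $\tau_j:Z\to\{0,1,*\}$ equals $0$ on the band. On $Z_j$ it equals $0$ if $z_1\le100j$ and $1$ otherwise. Elsewhere it equals $*$, which will mean that bit $j$ keeps its value.

For $b\in\{0,1\}$ and $e=2b-1$, the \emph{arm} $R_{j,b}$ is the path of squares that runs up from $\sq{100j+20e,20}$ to $\sq{100j+20e,40}$ and then horizontally to its \emph{tip} $\sq{100j-10e,40}$. It enters $Z_j$ on the side where $\tau_j=b$ and ends on the other side.

Each non-isolated vertex $w\in\{0,1\}^k$ has a directed \emph{wire}. This consists of an entry, a straight run along the squares $\sq{\cdot,20}$, and an exit. Let $L_w=\sq{30+20w_1,20}$.
\begin{itemize}
  \item If the arc into $w$ flips bit $i$, the entry is $R_{i,w_i}$ traversed backwards. If $w=0$, the entry runs from $\sq{0,0}$ to $\sq{0,20}$. Otherwise it is the square $L_w$.
  \item If the arc out of $w$ flips bit $j$, the exit is $R_{j,w_j}$. If there is no such arc, it is $L_w$.
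\end{itemize}
Draw a curve through the centers of the wire's squares, continuing straight through the first and last ones. Define $\chi_w:Z\to\{0,1,2\}$ as follows. Corners of wire squares have color $1$ on the left of the curve and $2$ on its right. Frame points have color $1$ if $z_1=0$ and $2$ otherwise; this agrees with the wire of $0$. All remaining points have color $0$.

Given a square $B$, call bit $j$ \emph{forced} if $\tau_j$ is constantly $0$ or constantly $1$ on $B^+$. Call it \emph{ignored} if it is not forced and $B^+\subseteq I_j$. Otherwise call it \emph{held}.

\begin{lemma}[Colorings]\label{lem:color}
For every $w\in\{0,1\}^k$, bit $j$ and square $B$:
\begin{enumerate}[label=(\roman*)]
  \item for $c\in\{1,2\}$, $\chi_w$ does not take color $c$ where $z_c=K$;
  \item on $I_j$, the coloring $\chi_w$ does not depend on $w_j$;
  \item if $j$ is held and $\chi_w$ is not identically $0$ on $B$, then $B^+$ misses both the frame and $I_j$, and $\tau_j(B^+)\subseteq\{*,w_j\}$;
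  \item if $\chi_w$ takes all three colors on $B$, and every forced bit of $w$ equals its instruction, then $w$ is an end and $B=\sq{29+20w_1,20}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) No wire reaches these sides. The points $(K,0)$ and $(0,K)$ have colors $2$ and $1$.

(ii) Let $w'$ be $w$ with bit $j$ flipped. If no arc joins $w$ and $w'$, neither wire meets $I_j$. If, say, $w\to w'$, both wires cross $I_j$ along the squares $\sq{\cdot,40}$, from the side where $\tau_j=w_j$ to the other side.

(iii) The set $B^+$ has diameter at most $5$. If it met the frame, it would lie in the band and $j$ would be forced. So $B$ contains a corner $z$ of the wire of $w$, and $B^+$ is within distance $3$ of $z$.

Suppose $B^+\subseteq Z_j$. Since $j$ is not forced, $B^+$ contains a point with first coordinate $100j$. Then $|z_1-100j|\le3$, so $z_2\in\{40,41\}$. It follows that $B^+\subseteq I_j$, and $j$ would be ignored. Hence $B^+\not\subseteq Z_j$.

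Now $Z_j$ contains all points within $5$ of $I_j$ and all points within $3$ of the horizontal part of $R_{j,0}$ or $R_{j,1}$. So $B^+$ misses $I_j$, and $z$ lies on neither horizontal part. If $B^+$ meets $Z_j$, then $z$ must lie on the vertical part of $R_{j,w_j}$, and $\tau_j=w_j$ on $B^+\cap Z_j$. If $B^+$ meets the band, then $w=0$, since all other wires stay where $z_1\ge30$ and $z_2\ge20$.

(iv) The straight pieces of a wire have length at least $10$, and non-consecutive pieces are at least $10$ apart. A square with both colors $1$ and $2$ is therefore a wire square, the square $\sq{0,0}$, or the square directly beyond the first or last square of the wire. Wire squares lack color $0$. At $\sq{0,0}$ all bits are forced to $0$, so $w=0$ and this is a wire square. At the square beyond the tip of an arm $R_{i,w_i}$, bit $i$ is forced to $1-w_i$, contrary to hypothesis. The only remaining case is the square beyond $L_w$, which occurs only when $w$ is an end.
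\end{proof}

\subsection{The game}

There are three roles, filled by distinct players.
\begin{itemize}
  \item The \emph{hub} $h$ has actions $\{0,1,2\}$. We write $p=(p_0,p_1,p_2)$ for her strategy.
  \item For $c\in\{1,2\}$ and $r=1,\dots,K$, \emph{reporter} $(c,r)$ controls a bit. Value $1$ earns $\mathbf 1[a_h=c]$ and value $0$ earns $(r-\frac12)/(2K)$. The \emph{report} $z\in Z$ has as its $c$-th coordinate the number of reporters $(c,\cdot)$ who choose $1$.
  \item For $j=1,\dots,k$, a pair of \emph{twins} control bits $w_j$ and $w'_j$. If $\tau_j(z)\ne*$, each earns $1$ for choosing $\tau_j(z)$. If $\tau_j(z)=*$, each earns $1$ for matching the other. Otherwise she earns $0$. The pair \emph{clashes} if $w_j\ne w'_j$ and $z\notin I_j$.
\end{itemize}
A \emph{veto} is an event, specified later, that depends on the actions of players other than $h$. The \emph{displayed color} is $0$ if a veto occurs and $z$ is off the frame, and is $\chi_w(z)$ otherwise. The hub earns $1$ if her action is the displayed color, and $0$ otherwise.

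Let $t_c=\min\{K,2Kp_c\}$ and $C(p)=\prod_{c=1,2}\{\lfloor t_c\rfloor,\lceil t_c\rceil\}$. Fix for each $p$ a square $B(p)\supseteq C(p)$. Against $p$, reporter $(c,r)$ prefers $1$ if $r\le\lfloor t_c\rfloor$ and prefers $0$ if $r>\lceil t_c\rceil$. In both cases the margin is at least $1/(4K)$. If the reporters follow these preferences, then
\begin{equation}\label{eq:report}
  z\in C(p)\quad\text{with probability one.}
\end{equation}
The next two lemmas hold for any veto and any payoffs of the reporters, and they allow players other than the hub to control further bits. We assume that $\eps$ and the tolerance are at most $1/20$.

\begin{lemma}[The hub]\label{lem:hub}
Suppose that~\eqref{eq:report} holds at $\sigma$ and that $p$ is an $\eps$-best response to $\sigma$. Then each color is displayed with positive probability, and a non-zero color is displayed with probability at least $0.6$.
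\end{lemma}

\begin{proof}
Let $\pi_c$ be the probability that color $c$ is displayed. If $p_c>0$, then $\pi_c\ge\max_{c'}\pi_{c'}-\eps>0$.

If $p_1=0$, then $z_1=0$, so $\pi_1=1$ and $p_1=1$, a contradiction. If $p_2=0$, then $z$ is on the frame, so $\pi_0=0$ and $p_0=0$. Then $p_1=1$, $z=(K,0)$ and $\pi_1=0$, a contradiction. If $p_0=0$, then $p_c\ge\frac12$ for some $c\in\{1,2\}$. Then $z_c=K$ and $\pi_c=0$ by Lemma~\ref{lem:color}(i), again a contradiction. So $p$ has full support, and the three numbers $\pi_c$ are within $\eps$ of one another.
\end{proof}

\begin{lemma}[The memory]\label{lem:memory}
Let $\cS$ be $\eps$-self-sustaining under either variant. Let $\sigma\in\cS$ satisfy the hypotheses of Lemma~\ref{lem:hub}, and put $B=B(p)$. Suppose that for each $j$, at every profile in the fiber at $\sigma$ of either twin of pair $j$,
\begin{enumerate}[label=(\alph*)]
  \item $z\in B^+$ with probability one, and
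  \item if $j$ is held, then $w_j=w'_j$ with probability at least $0.55$.
\end{enumerate}
Then at $\sigma$ the bits $w_j$ and $w_j'$ are deterministic and equal for every $j$ that is not ignored. If, in addition, a veto has probability zero at $\sigma$, then every realization of $w$ is an end and $B=\sq{29+20w_1,20}$.
\end{lemma}

\begin{proof}
If $j$ is forced, then by (a) both twins follow the instruction with probability one.

Let $j$ be held. Condition (b) says that $(2\bar w_j-1)(2\bar w'_j-1)\ge0.1$. Hence there is a value that each of the two bits takes with probability at least $0.55$. Let $b$ be this value at $\sigma$.

Suppose $\tau_j$ takes a value $b'\in\{0,1\}$ on $B^+$. By Lemma~\ref{lem:color}(iii), a non-zero color is displayed at $\sigma$ only if $w_j=b'$. By Lemma~\ref{lem:hub}, this has probability at least $0.6$, so $b'=b$. Thus $\tau_j(B^+)\subseteq\{*,b\}$.

Consider either twin and any profile in her fiber. Her own strategy is the same as at $\sigma$, so by (b) the other twin chooses $b$ with probability at least $0.55$. That choice is independent of $z$. By (a), value $b$ therefore earns her at least $0.1$ more than value $1-b$. This holds throughout her fiber, so she chooses $b$ with probability one.

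Now suppose there is no veto. By Lemma~\ref{lem:color}(ii), all realizations of $w$ give the same coloring of $B$. By Lemma~\ref{lem:hub}, this coloring has three colors. Lemma~\ref{lem:color}(iv) completes the proof.
\end{proof}

\begin{theorem}[Lower bound under beliefs]\label{thm:star}
If some player in $G$ has mutual links with $d$ others, $m\ge3$ and $0\le\eps\le1/(2d)$, then $\QB(G,m,\eps)\ge2^{\Omega(d)}$. Moreover, $\textsc{Predict}_3$ is $\PPAD$-hard on undirected stars.
\end{theorem}

\begin{proof}
We may assume $d$ is large. Choose $\ell$ maximal with $2K+2k=202k+200\le d$, so that $\ell=\Omega(d)$. Make the given player the hub, and choose the reporters and twins among her mutual neighbors. Let a veto occur exactly when some pair clashes. Put $\cS=\RatB_\eps(\Gamma,G)$.

The reporters observe $p$, and $\eps<1/(4K)$, so~\eqref{eq:report} holds throughout $\cS$. The hub observes everyone who affects her payoff, so she $\eps$-best-responds to every profile of $\cS$. Hence Lemma~\ref{lem:hub} applies throughout $\cS$.

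Fix $\sigma\in\cS$ and let $B=B(p)$. The twins observe $p$, so $z\in B$ throughout their fibers. This gives (a) in Lemma~\ref{lem:memory}. Let $j$ be held. Some coloring is non-zero on $B$, so $B$ misses the frame and $I_j$ by Lemma~\ref{lem:color}(iii). In those fibers a non-zero color is therefore displayed only if $w_j=w'_j$, and Lemma~\ref{lem:hub} gives (b).

By Lemma~\ref{lem:memory}, pairs that are not ignored never clash at $\sigma$. An ignored pair $j$ cannot clash, because $z\in I_j$. So there is no veto, and any realization of $w$ is an end.

A payoff query can be answered with $O(1)$ evaluations of $S$ and $P$, so Lemma~\ref{lem:line} gives the query bound. If $S$ and $P$ are circuits, the construction on the star with $d=202k+200$ leaves and $\eps=1/(2d)$ is a polynomial-time reduction.
\end{proof}

\section{Point Conjectures}\label{sec:point}

The beliefs in Theorem~\ref{thm:upperB} average over many profiles. Without averaging, we can still treat each component as a single agent.

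\begin{theorem}[Upper bound under point conjectures]\label{thm:upperP}
If every weakly connected component of $G$ has at most $s$ players and $0<\eps\le\frac12$, then $Q(G,m,\eps)\le n^{O(1)}(sm/\eps)^{O(sm)}$.
\end{theorem}

\begin{proof}
Let $\eta=\eps/3$ and use the grid with $M=\lceil sm/\eta\rceil$. For a component $U$ and a grid profile $\sigma$, let $\mathrm{Eq}_U(\sigma)$ be the set of grid profiles $x$ of $U$ such that all players of $U$ $\eps$-best-respond at $(x,\sigma_{N\setminus U})$.

To find an element of this set, estimate the payoffs at the at most $m^s$ pure profiles of $U$ against $\sigma_{N\setminus U}$, to accuracy $\eta$. Rounding a Nash equilibrium of the estimated game to the grid, without enlarging supports, changes regrets by at most $sm/M\le\eta$. So exhaustive search finds a grid profile of $\eta$-best responses in the estimated game. This profile belongs to $\mathrm{Eq}_U(\sigma)$.

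Let $X^0$ be the set of all grid profiles, and let $X^{t+1}=\prod_U\bigcup_{\sigma\in X^t}\mathrm{Eq}_U(\sigma)$. These product sets decrease, so they are constant from $T=n(M+1)^{sm}$ onwards. If $\sigma\in X^T$ and $i\in U$, then $\sigma_U\in\mathrm{Eq}_U(\sigma')$ for some $\sigma'\in X^T$, and $(\sigma_U,\sigma'_{N\setminus U})\in X^T$ is a witness for $i$. Hence $X^T\subseteq\Rat_\eps(\Gamma,G)$.

Starting from any grid profile $\sigma^0$, compute $\sigma^{t+1}_U\in\mathrm{Eq}_U(\sigma^t)$ for every $U$. Then $\sigma^t\in X^t$ by induction, and we output $\sigma^T$. Hoeffding's inequality and a union bound give the stated number of queries.
\end{proof}

For the lower bound, note that a point conjecture supplies a profile to which the hub best-responds, however little she observes. It remains to pass her strategy through the network and to let other players check the twins.

\begin{theorem}[Lower bound under point conjectures]\label{thm:lowerP}
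If the mutual links of $G$ connect a set of $s$ players, $m\ge2^{10}$ and $0\le\eps\le1/(100s^2)$, then $Q(G,m,\eps)\ge2^{\Omega(s)}$.
\end{theorem}

\begin{proof}
We may assume $s$ is large. Take a tree of mutual links on $s$ players, and root it at a leaf, who will be the hub $h$. Choose $\ell$ maximal with $203k+201\le s$. Then $\ell=\Omega(s)$ and $K\le s/2$.

\emph{Roles.} Take a maximal family of disjoint pairs of vertices at distance two in the tree, and let $U$ be the set of uncovered vertices. No vertex has two neighbors in $U$. So each component of the forest induced on $U$ has at most two vertices and has a neighbor outside $U$, and no two components share such a neighbor. Thus $|U|\le2(s-|U|)$, and there are at least $s/6$ pairs.

Choose $k$ pairs avoiding $h$ as twins. Call the common neighbor of a pair its \emph{monitor}; it is not $h$, since $h$ is a leaf. A monitor may serve several pairs and may be a twin in another pair. Choose the $2K$ reporters outside the hub, the twins and the monitors.

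Each monitor controls an \emph{alarm} bit. Value $1$ earns $1$ if one of her pairs clashes, and $0$ otherwise. Value $0$ earns $0.4$. A veto occurs exactly when some alarm bit is $1$.

\emph{Relays.} Make the following construction once for each $c\in\{1,2\}$. Put $x_h=\mathbf 1[a_h=c]$. For each $v\ne h$ that has children, let $\rho$ be her parent and select one child $u$. Give $v$ bits $x_v,\alpha_v$, and give $u$ bits $y_u,\beta_u$, with these earnings:
\begin{itemize}
  \item $\alpha_v=1$ earns $x_\rho$, and $\alpha_v=0$ earns $y_u$; the bit $y_u$ earns $\mathbf 1[y_u=\alpha_v]$;
  \item $\beta_u=1$ earns $x_\rho$, and $\beta_u=0$ earns $x_v$; the bit $x_v$ earns $\mathbf 1[x_v=\beta_u]$.
\end{itemize}
Value $1$ of reporter $(c,r)$ now earns her parent's bit $x$ in place of $\mathbf 1[a_h=c]$. Each player other than $h$ controls at most eight relay bits and two further bits. So $2^{10}$ actions suffice, and the tolerance is $\eps'=10\eps\le1/(10s^2)$.

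Let $\cS=\Rat_\eps(\Gamma,G)$. Suppose $\bar x_\rho>\bar y_u+\eps'$ at a profile of $\cS$. Player $v$ observes both numbers, so $\bar\alpha_v=1$. Player $u$ observes this, so $\bar y_u=1$, a contradiction. With the symmetric argument, $|\bar y_u-\bar x_\rho|\le\eps'$ throughout $\cS$.

Since $u$ knows $\bar y_u$, the value of $\bar x_\rho$ in her witness is within $2\eps'$ of the true value. She also observes $\bar x_v$. So $\bar x_\rho>\bar x_v+3\eps'$ would force $\bar\beta_u=1$ and then $\bar x_v=1$, a contradiction. By symmetry, $|\bar x_v-\bar x_\rho|\le3\eps'$. Summing along the tree gives $|\bar x_v-p_c|\le3s\eps'$ throughout $\cS$.

This has two consequences. First, $(3s+1)\eps'<1/(2s)\le1/(4K)$, so~\eqref{eq:report} holds throughout $\cS$. Second, every player other than $h$ observes her parent. Within her fiber, $p_c$ therefore varies by at most $6s\eps'$, and $t_c$ varies by less than $1$. Hence:
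\begin{itemize}
  \item[$(\dagger)$] if a profile is reached from $\sigma\in\cS$ by at most two moves, each within the fiber of a player other than $h$, then its report lies in $B(\sigma_h)^+$ with probability one.
\end{itemize}

\emph{Decoding.} Take any profile of $\cS$, with hub strategy $p$, and let $\sigma\in\cS$ be the hub's witness. Then $\sigma_h=p$, and Lemma~\ref{lem:hub} applies to $\sigma$. Put $B=B(p)$. Condition (a) of Lemma~\ref{lem:memory} follows from $(\dagger)$.

To check (b), let $j$ be held. By Lemmas~\ref{lem:hub} and~\ref{lem:color}(iii), $B^+$ misses the frame and $I_j$. A non-zero color is displayed at $\sigma$ with positive probability, so the alarm of pair $j$'s monitor is $0$ with positive probability. Let $\sigma'$ be in the fiber of either twin of pair $j$. That twin observes the monitor, so the same is true of the alarm at $\sigma'$. In the monitor's witness $\sigma''$ at $\sigma'$, the pair therefore clashes with probability at most $0.4+\eps'\le0.45$. By $(\dagger)$, $z\notin I_j$ at $\sigma''$, so the twins agree there with probability at least $0.55$. The monitor observes both twins, so their strategies at $\sigma''$ and $\sigma'$ coincide. This proves (b).

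By Lemma~\ref{lem:memory}, every pair that is not ignored agrees with probability one at $\sigma$. In any monitor's witness at $\sigma$, her pairs have the same strategies as at $\sigma$, and $z\in B^+$. So none of her pairs clashes there, whether ignored or not. All alarms are therefore $0$ at $\sigma$, and there is no veto.

Lemma~\ref{lem:memory} now gives $B(p)=\sq{29+20w_1,20}$ for an end $w$. Thus the hub's strategy in any predicted profile reveals the first bit of an end. Each payoff query again takes $O(1)$ evaluations of $S$ and $P$, and Lemma~\ref{lem:line} gives the bound.
\end{proof}

\section{Running Time}\label{sec:time}

For fixed $m$ and $d$, the only expensive computation in Theorem~\ref{thm:upperB} is finding balanced lotteries. The constraint of player $i$ involves only $\cN_i$, so this problem inherits the structure of the observation network.

\begin{theorem}[Polynomial time]\label{thm:time}
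Fix $m$, $d$ and $t$. Consider directed networks in which $|N_i|\le d$ for all $i$, and every strongly connected component has treewidth at most $t$ when directions are ignored. On these networks $\textsc{Predict}_m$ can be solved in randomized polynomial time. The algorithm is deterministic for games whose expected payoffs can be computed in polynomial time.
\end{theorem}

\begin{proof}
We use the notation of Theorem~\ref{thm:upperB}. Here $\nu$ is polynomial in $n$ and $1/\eps$. The finite-precision ellipsoid method \cite{gls} produces centers of polynomial bit length, and $\mu$ is found by linear programming. So it suffices to find a balanced $\lambda$ in polynomial time for a given rational $y>0$.

Process the strongly connected components in an order in which a component $U$ observes, outside itself, only players whose lotteries are already fixed. By Step 1 there are narrow lotteries $\lambda^*$ on $U$ with $F_i^*=0$ for $i\in U$. The entries of $y$ may differ by exponential factors, so we discretize $\lambda^*$ multiplicatively. Put
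\[
  \gamma=\frac{\eta}{8(d+1)},\qquad \delta=\frac{\eta\,y_{\min}}{8\nu\,y_{\max}},
\]
where $y_{\min}$ and $y_{\max}$ are the extreme entries of $y$ on $J$. For $j\in U$, replace each weight $\lambda^*_j(\omega)$ by $0$ if it is below $\delta$, and otherwise round it down to a power of $1-\gamma$.

All flows weakly decrease. A view $\kappa$ either keeps at least a fraction $(1-\gamma)^{d+1}$ of its weight or had weight below $\delta$. Since $Y_i^*\ge y_{\min}$,
\[
  Y_i^*-Y_i\le(d+1)\gamma Y_i^*+\delta\nu y_{\max}\le\tfrac14\eta Y_i^* .
\]
It follows that $Y_i>0$ and $\|F_i\|_1\le2(Y_i^*-Y_i)\le\eta Y_i$. Condition~\eqref{eq:balance} is homogeneous in each $\lambda_j$, so it survives normalization.

Each rounded lottery has at most $2^m$ support points, and each weight has $O(\gamma^{-1}\log(1/\delta))$ possible values of polynomial bit length. Each player thus has a polynomial list of candidate lotteries. We obtain a satisfiable constraint problem with one constraint on $\cN_i\cap U$ for each $i\in U$.

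Take a tree decomposition of $U$ of width at most $t$ \cite{bodlaender}, and replace each bag $X$ by $\bigcup_{i\in X}(\cN_i\cap U)$. The bags containing a player $j$ still form a subtree, because $j$ shared an original bag with each of her observers in $U$. Each constraint now lies in a bag, and bags have at most $(t+1)(d+1)$ players. Dynamic programming over this decomposition solves the problem in polynomial time.
\end{proof}

The theorem covers all acyclic networks of bounded out-degree, and also all directed cycles, on which exact elimination need not terminate \cite{ff}. For undirected networks it has a converse. A class of graphs is \emph{closed under topological minors} if it contains a graph whenever one of its members contains a subdivision of that graph.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix $m\ge64$ and a class $\mathcal C$ of undirected networks closed under topological minors. If $\mathcal C$ has bounded degree and bounded treewidth, then $\textsc{Predict}_m$ on $\mathcal C$ can be solved in randomized polynomial time. Otherwise it is $\PPAD$-hard.
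\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm:time}. If degrees are unbounded, then $\mathcal C$ contains all stars, and Theorem~\ref{thm:star} applies.

Suppose treewidth is unbounded. By the grid theorem \cite{rs}, every planar graph is a minor of a member of $\mathcal C$. A minor of maximum degree at most three is a topological minor, so $\mathcal C$ contains all planar graphs of maximum degree at most three. In particular, for each $r$ we can construct in polynomial time a hexagonal wall $G\in\mathcal C$ with an explicit $r\times r$ grid minor.

We reduce from \textsc{Pure-Circuit}, which is $\PPAD$-complete \cite[Theorem 2.1]{purecircuit}. An instance has gates on three distinct nodes each, and every node is an output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes, subject to these rules.
\begin{itemize}
  \item A \textsf{NOR} gate has two inputs. Its output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
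  \item A \textsf{PURIFY} gate has two outputs, at least one of which is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}

Let there be $r\ge2$ gates. For gate $g$, let $B_g$ be the union of the branch sets in row $g$ and column $g$ of the grid minor. These sets are connected and intersect pairwise, and each player lies in at most two. Choose adjacent players $o_g,o'_g\in B_g$. For a node $v$, let $V_v$ be the union of the sets $B_g$ over the gates that involve $v$. This set is connected. Give each of its players a bit for $v$, so that each player controls at most six bits.

Root a spanning tree of $V_v$ at $o_g$, where $g$ is the gate with output $v$. Each non-root bit earns $1$ for matching its parent's bit, and $0$ otherwise. The root bit responds to the input bits of $g$ controlled by $o'_g$. For \textsf{NOR}, value $1$ earns $\frac14$ and value $0$ earns the average of the two input bits. For \textsf{PURIFY}, value $1$ earns the input bit, while value $0$ earns $\frac13$ for one output and $\frac23$ for the other.

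Take $\eps=1/40$, so that the tolerance $6\eps$ is below $\frac16$. Every player observes everyone who affects her payoff, so she $\eps$-best-responds to each profile in $\RatB_\eps$. Given such a profile, assign to $v$ the value of its root bit if that bit is deterministic, and $\bot$ otherwise. A deterministic root bit is copied exactly throughout $V_v$. Hence each gate has the required outputs whenever its inputs determine them. The probability of a \textsf{PURIFY} gate's input bit cannot be within the tolerance of both $\frac13$ and $\frac23$, so one of its outputs is always deterministic. The assignment solves the instance.
\end{proof}

\section{Conclusion}

On undirected networks, with a fixed number of actions and the accuracies in \eqref{eq:mainB} and~\eqref{eq:mainP}, a single parameter governs the query cost of prediction. Under beliefs it is the number of players that the best-informed player observes. Under point conjectures it is the number of players joined by chains of observation. In particular, one can require approximate rationality and correct knowledge of a bounded number of neighbors, with common belief in both, and still find a prediction from polynomially many payoffs of an arbitrary game.

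Four questions are left open. First, our lower bounds use mutual links, so they do not classify directed networks; hierarchies are the natural next case. Second, the query lower bounds need $\eps$ to shrink polynomially with $d$ or $s$, and we do not know the cost of a star at constant accuracy. Third, the exponents in \eqref{eq:mainB} and~\eqref{eq:mainP} match only up to a logarithmic factor. Finally, the lower bounds apply to exact predictions but the upper bounds do not. It is open whether exact predictions under beliefs can be found with polynomially many queries on every network of bounded degree.

\end{document}
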